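# Speeding Up MadaBoost: Optimal Round Bounds for Anytime Smooth Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** MadaBoost, due to Domingo and Watanabe, never inflates the probability of an instance by more than the inverse of its current error. This keeps its filter cheap at every stage of the run. The convergence bound, proved for one variant and for non-increasing advantages, is $O(\epsilon^{-1}\gamma^{-2})$ rounds. We determine how fast a booster with this property can be. First, shrinking MadaBoost's vote slightly after each round reduces the bound to $O(\gamma^{-2}\ln^2(1/\epsilon))$, for arbitrary advantage sequences and with no input parameters. Second, this is optimal among all black-box boosters. Third, if the inflation may be the $a$th power of the inverse error, for any $a>1$, we find the optimal number of rounds including its leading constant. AdaBoost's constant is attainable exactly when $a\ge2$. The first algorithm also runs in the filtering and statistical query models.

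## 1 Introduction

Domingo and Watanabe [DW00] designed **MadaBoost** to bring the adaptivity of **AdaBoost** [FS97] to boosting by filtering. Its filter can be slow only when its combined hypothesis is already accurate. Their main theorem, however, has three weaknesses that they point out themselves. It needs a reduced step size, it needs non-increasing advantages, and its dependence on the error $\epsilon$ is exponentially worse than that of **AdaBoost**.

Later work falls into two groups. The first keeps the cost of the filter tied to the current error. It includes AdaFlat [Gav03], GiniBoost [Hat06], FilterBoost [BS07], and the variant of **MadaBoost** in [NP14]. These remove the condition on the advantages, but their worst-case bounds are $O(\epsilon^{-1}\gamma^{-2})$ rounds or more. A recent online booster [NR26], which works in a different model, also has a bound of this order.

The second group takes the final error $\epsilon$ as an input and fixes the permitted inflation from the outset [BG02, Ser03, Kal07, BHK09]. With inflation $O(1/\epsilon)$, Bregman projections give $O(\gamma^{-2}\ln(1/\epsilon))$ rounds [Kal07, BHK09], and this can be done adaptively [NP14]. These algorithms may use the full inflation while their error is still far above $\epsilon$. It is natural to ask whether one algorithm can have the guarantee of the first group and the speed of the second.

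We show that none can, and we find the trade-off. Suppose that the inflation must always be at most $C/(\text{current error})^a$, and write $L=\ln(1/\epsilon)$. For small $\gamma$, the optimal number of rounds as $\epsilon\to0$ is as follows. Theorem 2 gives the precise statement.

| Permitted inflation | Optimal number of rounds |
|---|---|
| $a=1$, $C=1$, as in **MadaBoost** | $\Theta(L^2/\gamma^2)$ |
| $a=1$, $C$ large | $\approx L^2/(16\gamma^2\ln C)$ |
| $1<a\le2$ | $\approx \dfrac{a^2}{4(a-1)}\cdot\dfrac{L}{2\gamma^2}$ |
| $a\ge2$ | $\approx L/(2\gamma^2)$, as for **AdaBoost** |

Some upper bounds of this kind follow easily from earlier work. One can restart a projection booster with smaller and smaller target errors, each as small as the error already reached permits. For $a=1$ and $C>1$ this takes about $L^2/(4\gamma^2\ln C)$ rounds. It makes no progress at $C=1$, and it misses the constants in the second and third rows by a factor of about $4/a$. To our knowledge, the first algorithm, the sharp upper bounds, and the lower bounds for $a<2$ are new. The lower bound for $a\ge2$ is essentially Freund's [Fre95].

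Several of our tools have a history. The integral of **MadaBoost**'s weight is the potential used by Kalai and Kanade [KK09]. Scaling back the vote appears in AdaBoost.S [MRS13]. Clipping the score after each step appears in [Fel10, NAW23]. Weights defined as differences of a potential, and lower bounds by random weak hypotheses, go back to [Fre95]. What we add is an explicit shrinking schedule, a weight function with two exponential slopes, and a weak learner that reverses its answers on sets too small for the booster to emphasize yet.

Section 2 defines the problem and states the main theorem. Section 3 gives the algorithms. Section 4 treats filtering and proves the lower bounds, Section 5 treats statistical queries, and Section 6 lists what remains open.

## 2 Motivation and Technical Goal

Let $D$ be a distribution on a finite domain $X$, and let $f_*:X\to\{-1,1\}$ be the target. For boosting by subsampling, take $D$ uniform on the sample. We write $y=f_*(x)$ and $\mathrm{err}(f)=\Pr_D\{f(x)\ne y\}$. Expectations are over $D$ unless stated otherwise.

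In round $t$ the booster gives a distribution $D_t$ to **WeakLearn**, receives $h_t:X\to\{-1,1\}$, and forms a combined hypothesis $f_t$. Its initial hypothesis is $f_0$. The *advantage* of $h_t$ is $1/2-\Pr_{D_t}\{h_t(x)\ne y\}$. A *$\gamma$-weak learner* always achieves advantage at least $\gamma$.

In our algorithms, $\gamma_t\in(0,1/2)$ is any lower bound on the advantage of $h_t$. It is needed only after $h_t$ has been received. For $\gamma\in(0,1/2)$ we use the notation

$$p=\tfrac12+\gamma,\quad q=\tfrac12-\gamma,\quad r=2\gamma,\quad \Lambda=\ln\frac pq,\quad J=r\Lambda,\quad Z_\sigma=p^\sigma q^{1-\sigma}+p^{1-\sigma}q^\sigma,$$

and we display the argument $\gamma$ when necessary. Note that $\Lambda\ge2r$, so $J\ge8\gamma^2$. We put $\Lambda_t=\Lambda(\gamma_t)$.

### 2.1 Anytime Smoothness and MadaBoost

A filter that turns $D$ into $D_t$ by rejection needs at least $\max_xD_t(x)/D(x)$ draws per accepted example on average. So a cheap filter requires a bound on this ratio.

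Let $\epsilon^*_t=\min_{i\le t}\mathrm{err}(f_i)$. For $C,a\ge1$, call a run *anytime $(C,a)$-smooth* if

$$D_t(x)\le \frac{C}{(\epsilon^*_{t-1})^{a}}\,D(x)\qquad\text{for every round $t$ and every }x. \tag{1}$$

Thus, for all $\epsilon$ simultaneously, the ratio stays below $C\epsilon^{-a}$ until error $\epsilon$ has been reached. In these terms, Theorem 2 and Lemma 3 of [DW00] give the following for their variant **MB:1/2**.

**Theorem 1 ([DW00])** *The algorithm **MB:1/2** is anytime $(1,1)$-smooth. If its advantages are non-increasing and at least $\gamma$, it reaches error $\epsilon$ within $O(\epsilon^{-1}\gamma^{-2})$ rounds.*

### 2.2 The Optimal Number of Rounds

To speak of optimality we must prevent a booster from memorizing the target. We use a generous notion of a *black-box booster*.

- The distribution $D_t$ may depend arbitrarily on $D$, the booster's random coins, the earlier weak hypotheses, and the entire target $f_*$.
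- The hypothesis $f_t$ may be any function of $D$, the coins, the complete tables of $h_1,\dots,h_t$, and an arbitrary advice string of $o(|X|)$ bits. Here $|X|\to\infty$ with all other parameters fixed.

The advice covers any number of labeled examples and finite-precision statistics, as long as this number does not grow with $|X|$. The booster may know $\gamma$ and $\epsilon$, and $f_t$ need not be a vote.

Let $T_{C,a}(\gamma,\epsilon)$ be the least $T$ for which some black-box booster does the following. For every $X$, $D$, $f_*$ and $\gamma$-weak learner, with probability at least $1/2$, it obeys (1) for $T$ rounds and achieves $\epsilon^*_T\le\epsilon$. Define

$$\rho(a,\gamma)=-\ln Z_\sigma(\gamma),\qquad\text{where }\sigma=\min\{1-1/a,\ 1/2\}.$$

**Theorem 2** *Let $0<\gamma<1/2$, $C\ge1$ and $L=\ln(1/\epsilon)$.*

*(1) If $\gamma\le1/8$ and $\epsilon$ is small enough in terms of $\gamma$ and $C$, then, with absolute implied constants,*
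$$T_{C,1}(\gamma,\epsilon)=\Theta\!\left(\frac{L^2}{\gamma^2\ln 2C}\right).$$
*For $C=1$ this holds for all $\epsilon\le10^{-6}$.*

*(2) The lower and upper limits of $T_{C,1}(\gamma,\epsilon)/L^2$ as $\epsilon\to0$ are both $(1+o(1))/(2J(\gamma)\ln C)$ as $C\to\infty$.*

*(3) For every $a>1$, as $\epsilon\to0$,*
$$T_{C,a}(\gamma,\epsilon)=(1+o(1))\,\frac{L}{\rho(a,\gamma)}.$$

The function $\rho$ is strictly increasing in $a$ on $(1,2]$, where it is asymptotic to $8(a-1)\gamma^2/a^2$ as $\gamma\to0$. For $a\ge2$ it equals **AdaBoost**'s exponent $-\frac12\ln(1-4\gamma^2)$. We prove the upper bounds in Section 3.3 and the lower bounds in Section 4.2.

## 3 ShrinkBoost and ClipBoost: Two New Weighting Schemes

Both algorithms maintain a score $F_t:X\to\mathbb R$, starting from $F_0=0$. They predict with $f_t=\mathrm{sign}(F_t)$, where $\mathrm{sign}(0)=1$.

### 3.1 Shrinking the Vote

Let $w(z)=\min\{1,e^{-z}\}$ and $W_t=\mathbf E\,w(yF_t(x))$. In round $t$, **ShrinkBoost** calls **WeakLearn** on
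$$D_t(x)=D(x)\,w(yF_{t-1}(x))/W_{t-1}$$
and then sets

$$u_t=\Big(\sum_{i\le t}\gamma_i^2\Big)^{1/2},\qquad \lambda_t=\frac{u_t}{u_t+\gamma_t^2},\qquad F_t=\lambda_t\Big(F_{t-1}+\frac{\Lambda_t}{2}h_t\Big).$$

With $\lambda_t$ replaced by $1$, this is exactly **MadaBoost** with its original step size. The combined hypothesis is still a weighted majority vote.

**Theorem 3** *For every sequence $\gamma_1,\gamma_2,\dots$ and every $t\ge0$, **ShrinkBoost** satisfies*
$$\mathrm{err}(f_t)\le W_t\le(1+u_t)e^{-u_t}.$$
*In particular, it is anytime $(1,1)$-smooth.*

Since $(1+u)e^{-u}\le2e^{-u/2}$, the error is at most $\epsilon$ once $\sum_i\gamma_i^2\ge4\ln^2(2/\epsilon)$. Compared with Theorem 1, the factor $1/\epsilon$ has become $\ln^2(1/\epsilon)$, and the order of the advantages no longer matters.

**Proof.** A misclassified instance has weight $1$, so $\mathrm{err}(f_t)\le W_t$. Together with $D_{t+1}\le D/W_t$, this gives (1). Define
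$$\phi(z)=\int_z^\infty w(v)\,dv=w(z)+\max\{0,-z\},\qquad \Phi_t=\mathbf E\,\phi(yF_t)\ge W_t.$$
We show $\Phi_t\le(1+u_t)e^{-u_t}$ by induction, starting from $\Phi_0=1$. Fix $t\ge1$, drop the index from $\gamma_t,\Lambda_t,\lambda_t,u_t$, and put
$$G=F_{t-1}+(\Lambda/2)h_t,\qquad U=\mathbf E\,w(yG).$$

First consider the step from $F_{t-1}$ to $G$. For $v\ge0$ we have $w(z+v)\ge e^{-v}w(z)$ and $w(z-v)\le e^vw(z)$. Integrating gives $\phi(z+v)\le\phi(z)+(e^{-v}-1)w(z)$ for all real $v$. The error of $h_t$ under $D_t$ is at most $q$, and $e^{\Lambda/2}=\sqrt{p/q}$. Hence
$$\mathbf E\,\phi(yG)\le\Phi_{t-1}-(1-2\sqrt{pq})W_{t-1}\le\Phi_{t-1}-2\gamma^2W_{t-1}.$$

Weights do not increase where $h_t$ is correct, so $U\le(p+\sqrt{pq})W_{t-1}\le\frac32W_{t-1}$. As $\gamma^2\le1/4$, we get $2\gamma^2W_{t-1}\ge\frac43\gamma^2U\ge(e^{\gamma^2}-1)U$. Therefore
$$\mathbf E\max\{0,-yG\}=\mathbf E\,\phi(yG)-U\le\Phi_{t-1}-e^{\gamma^2}U .$$

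Next consider the shrinking. We have $\phi(\lambda z)=w(z)^\lambda+\lambda\max\{0,-z\}$, so Jensen's inequality gives
$$\Phi_t\le U^\lambda+\lambda\Phi_{t-1}-\lambda e^{\gamma^2}U.$$
Our choice of $\lambda$ satisfies $\lambda\gamma^2=(1-\lambda)u$. By the weighted inequality of arithmetic and geometric means,
$$U^\lambda=(e^{\gamma^2}U)^\lambda(e^{-u})^{1-\lambda}\le\lambda e^{\gamma^2}U+(1-\lambda)e^{-u}.$$
Thus $\Phi_t\le\lambda\Phi_{t-1}+(1-\lambda)e^{-u}$.

Finally let $u'=u_{t-1}$. Then $u^2-u'^2=\gamma^2$ and $u-u'\le\gamma<1/2$, so
$$(1+u')e^{-u'}-(1+u)e^{-u}=\int_{u'}^uve^{-v}dv\le\frac{\gamma^2}2e^{-u'}\le\gamma^2e^{-u}.$$
The induction hypothesis now yields
$$\Phi_t\le e^{-u}\big(\lambda(1+u+\gamma^2)+1-\lambda\big)=(1+u)e^{-u}.\qquad\square$$

### 3.2 Two Slopes and a Clipped Score

When more inflation is permitted, the weight of a misclassified instance should keep growing, but slowly. For $0<\sigma\le1/2$ and $s=1-\sigma$, let
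$$w_\sigma(z)=\min\{e^{-\sigma z},e^{-sz}\},\qquad\phi_\sigma(z)=\int_z^\infty w_\sigma(v)\,dv .$$
As $\sigma\to0$ we recover the weight of **MadaBoost**. At $\sigma=1/2$ we have a pure exponential, as in **AdaBoost**.

**ClipBoost** uses a sequence $1/2\ge\sigma_0\ge\sigma_1\ge\dots>0$ and numbers $R_t$, with $R_0=1$. It has an *adaptive* version and a *tuned* version. The tuned version is given a lower bound $\gamma$ on all advantages and takes $\gamma_t=\gamma$. With $\sigma=\sigma_{t-1}$, round $t$ is as follows.

1. Call **WeakLearn** on $D_t(x)\propto D(x)\,w_\sigma(yF_{t-1}(x))$. In the tuned version, replace $w_\sigma$ by
$$\bar w_\sigma(z)=\phi_\sigma(z-\Lambda)-\phi_\sigma(z+\Lambda).$$
2. Put $R_t=\zeta_tR_{t-1}$, where
$$\zeta_t=\begin{cases}Z_\sigma(\gamma_t)&\text{in the tuned version, or if }\sigma=1/2,\\[2pt] 1-\dfrac{1-Z_\sigma(\gamma_t)}{1+\Lambda_t}&\text{otherwise.}\end{cases}$$
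3. Put $B_t=\ln(1/R_t)/(1-\sigma_t)$. Let $F_t(x)$ be the point of $[-B_t,B_t]$ nearest to $F_{t-1}(x)+\Lambda_th_t(x)$.

The value $\sigma_t$ may be chosen after $R_t$ is known. Computing $F_t(x)$ does not require the label of $x$.

**Theorem 4** *For every $t\ge0$, **ClipBoost** satisfies*
$$\mathrm{err}(f_t)\le2(t+1)R_t\qquad\text{and}\qquad D_{t+1}(x)\le\frac{2R_t^{-\sigma_t/(1-\sigma_t)}}{\mathrm{err}(f_t)}\,D(x).$$

To see what this means, take the adaptive version with constant $\sigma=1-1/a$, where $1<a\le2$. The inflation is at most $2(2t+2)^{a-1}/\mathrm{err}(f_t)^a$. By inequality (4) below,
$$\mathrm{err}(f_t)\le2(t+1)\exp\Big(-\frac{8(a-1)}{a^2}\sum_{i\le t}\frac{\gamma_i^2}{1+\Lambda_i}\Big).$$
So without knowing $\gamma$ we obtain the optimal exponent up to a factor $1+O(\gamma)$. For $a=2$ nothing is lost in the exponent, since $R_t$ is **AdaBoost**'s bound $\prod_i\sqrt{1-4\gamma_i^2}$.

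The proof rests on the following estimate for one step before clipping.

**Lemma 5** *With $\sigma=\sigma_{t-1}$, both versions satisfy*
$$\mathbf E\,\phi_\sigma\big(y(F_{t-1}+\Lambda_th_t)\big)\le\zeta_t\,\mathbf E\,\phi_\sigma(yF_{t-1}).$$

**Proof.** We drop the subscripts $\sigma$ and $t$, and write $z=yF_{t-1}(x)$ and $\xi=yh_t(x)$. For both $\theta=\sigma$ and $\theta=s$,
$$pe^{-\theta\Lambda}+qe^{\theta\Lambda}=\cosh\theta\Lambda-r\sinh\theta\Lambda=Z. \tag{2}$$
Let $\theta(z)=s$ for $z\ge0$ and $\theta(z)=\sigma$ for $z<0$. In the first case $\phi(z)=w(z)/s$, and in the second $\phi(z)=1/s+(w(z)-1)/\sigma$. From these formulas and the definition of $w$, for all real $z$ and $v$,
$$\phi(z)\le w(z)/\theta(z),\qquad w(z+v)\le w(z)e^{-\theta(z)v}. \tag{3}$$

*The tuned version.* By (2) and (3), $pw(z+\Lambda)+qw(z-\Lambda)\le Zw(z)$ for all $z$. Integration gives the same inequality for $\phi$. Hence, for $\xi=\pm1$,
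$$\phi(z+\Lambda\xi)=p\phi(z+\Lambda)+q\phi(z-\Lambda)-\tfrac12(\xi-r)\bar w(z)\le Z\phi(z)-\tfrac12(\xi-r)\bar w(z).$$
The advantage of $h_t$ gives $\mathbf E[(\xi-r)\bar w(z)]\ge0$, which proves the claim. If $\sigma=1/2$, then $\bar w$ is a constant multiple of $w$ for every $\Lambda$, so this also covers the adaptive version in that case.

*The adaptive version.* We first bound $1-Z$ from below. From $r=\tanh(\Lambda/2)$ and $Z=\cosh((s-\sigma)\Lambda/2)/\cosh(\Lambda/2)$, the addition formulas give
$$1-Z=\frac{2r}{\coth(s\Lambda/2)+\coth(\sigma\Lambda/2)}\ge2s\sigma r^2. \tag{4}$$
The inequality holds because $\tanh(\theta\Lambda/2)\ge\theta r$ for $0\le\theta\le1$, by concavity.

Put $c_\theta=\sinh(\theta\Lambda)/\theta$, so that $\Lambda\le c_\sigma\le c_s$. By (2), for $\theta\in\{\sigma,s\}$ and $\xi=\pm1$,
$$\frac{e^{-\theta\Lambda\xi}-1}{\theta}+c_\theta(\xi-r)=-\frac{1-Z}\theta. \tag{5}$$
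Define $\Delta=\phi(z+\Lambda\xi)-\phi(z)+c_s(\xi-r)w(z)$. Since $\mathbf E[(\xi-r)w(z)]\ge0$, it suffices to prove pointwise that
$$\Delta\le-\frac{1-Z}{1+\Lambda}\,\phi(z).$$

(Case $\xi=-1$) Let $\theta=\theta(z)$. Integrating (3) gives $\phi(z-\Lambda)-\phi(z)\le w(z)(e^{\theta\Lambda}-1)/\theta$. As $\xi-r<0$ and $c_s\ge c_\theta$, (5) and (3) give $\Delta\le-(1-Z)w(z)/\theta\le-(1-Z)\phi(z)$.

(Case $\xi=1$, $z\ge-\Lambda$) We have $w(z+v)\ge w(z)e^{-sv}$ for $v\ge0$, so (5) gives $\Delta\le-(1-Z)w(z)/s$. In this range $\phi(z)\le(1/s+\Lambda)w(z)\le(1+\Lambda)w(z)/s$, and the claim follows.

(Case $\xi=1$, $z<-\Lambda$) Here $w(v)=e^{-\sigma v}$ throughout $[z,z+\Lambda]$, so (5) gives
$$\Delta=w(z)\Big(-\frac{1-Z}\sigma+(1-r)(c_s-c_\sigma)\Big).$$
The power series of $\sinh$ shows that $c_s-c_\sigma\le c_s-\Lambda\le s^2(\sinh\Lambda-\Lambda)$. Using $\sinh\Lambda=2r/(1-r^2)$, $\Lambda\ge2r$, and (4), we get
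$$(1-r)(c_s-c_\sigma)\le\frac{2s^2r^3}{1+r}\le\frac r{1+r}\cdot\frac{1-Z}\sigma.$$
Thus $\Delta\le-(1-Z)w(z)/(\sigma(1+r))$. The claim follows from (3) and $r\le\Lambda$. $\square$

**Proof of Theorem 4.** Let $\Phi_t=\mathbf E\,\phi_{\sigma_t}(yF_t)$, so that $\Phi_0\le2$. Lowering $\sigma$ lowers $w_\sigma$ and $\phi_\sigma$ pointwise, so passing from $\sigma_{t-1}$ to $\sigma_t$ costs nothing. Clipping a margin up to $-B_t$ lowers its potential. Clipping a margin down to $B_t$ raises its potential by at most $\phi_{\sigma_t}(B_t)=R_t/(1-\sigma_t)\le2R_t$.

By Lemma 5, therefore, $\Phi_t\le\zeta_t\Phi_{t-1}+2R_t$, and so $\Phi_t\le2(t+1)R_t$. The error bound follows because $\phi_\sigma(z)\ge1$ for $z\le0$.

For the second bound let $\sigma=\sigma_t$, and set $B_0=0$. The weight function in use is decreasing. So every weight is at most its value at $-B_t$, and the mean weight is at least $\mathrm{err}(f_t)$ times its value at $0$. Now $w_\sigma(-B_t)=e^{\sigma B_t}w_\sigma(0)$, and
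$$\bar w_\sigma(-B_t)\le2\int_{-\Lambda}^0w_\sigma(v-B_t)\,dv=2e^{\sigma B_t}\int_{-\Lambda}^0w_\sigma(v)\,dv\le2e^{\sigma B_t}\bar w_\sigma(0).$$
Finally, $e^{\sigma B_t}=R_t^{-\sigma/(1-\sigma)}$. $\square$

### 3.3 The Upper Bounds of Theorem 2

Here we run both algorithms with $\gamma_t=\gamma$. They are then black-box boosters that need no advice.

*Parts (1) and (2).* Theorem 3 gives $T_{C,1}\le\lceil4\gamma^{-2}\ln^2(2/\epsilon)\rceil$ for every $C\ge1$.

For $C>2$, put $g=\ln(C/2)$ and $\ell_t=\ln(1/R_t)$. Run the tuned **ClipBoost** with
$$\sigma_t=\min\{1/2,\ g/(\ell_t+g)\}.$$
This sequence is non-increasing, and $\ell_t\sigma_t/(1-\sigma_t)\le g$. By Theorem 4 the run is anytime $(C,1)$-smooth.

We have $\ell_t\to\infty$, because otherwise $\sigma_t$, and with it $\ell_{t+1}-\ell_t$, would be bounded away from zero. Since $-\ln Z_\sigma=J\sigma+O(\sigma^2)$ as $\sigma\to0$, it follows that $\ell_{t+1}^2-\ell_t^2\to2gJ$. Hence $\ell_t\sim\sqrt{2gJt}$, and the factor $2(t+1)$ in the error bound is $e^{o(\ell_t)}$. So
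$$\limsup_{\epsilon\to0}\frac{T_{C,1}(\gamma,\epsilon)}{L^2}\le\frac1{2J\ln(C/2)}.$$
This is the upper bound in (2). Using it for $C>4$, and Theorem 3 for $C\le4$, gives the upper bound in (1).

*Part (3).* Choose $1<b<b'<a$ with $b\le2$, and consider the tuned **ClipBoost** with constant $\sigma=1-1/b$. Then $R_t=e^{-\rho(b,\gamma)t}$, so for some constant $C_1$,
$$\mathrm{err}(f_t)\le2(t+1)R_t\le C_1R_t^{(b-1)/(b'-1)}.$$
By Theorem 4, $D_{t+1}\le C_2D/\mathrm{err}(f_t)^{b'}$ for some constant $C_2$.

Pick $\epsilon_0>0$ with $C_2\epsilon_0^{a-b'}\le1$. First run **ShrinkBoost** until Theorem 3 guarantees error at most $\epsilon_0$. This takes a number of rounds independent of $\epsilon$. Then start **ClipBoost** afresh. From then on the best error $\epsilon^*$ is at most $\epsilon_0$, so the inflation is at most $C_2(\epsilon^*)^{-b'}\le(\epsilon^*)^{-a}$.

The whole run is thus anytime $(1,a)$-smooth, and it reaches error $\epsilon$ in $(1+o(1))L/\rho(b,\gamma)$ rounds. Now let $b$ increase to $\min\{a,2\}$. $\square$

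## 4 Using the New Schemes with Filtering

### 4.1 Implementation

We describe the implementation of **ShrinkBoost**, following the plan of [DW00]. The filter draws a labeled example from $D$ and accepts it with probability $w(yF_{t-1}(x))$. Accepted examples have distribution $D_t$, and the acceptance probability is $W_{t-1}$. The factor $\lambda_t$ requires no additional estimate.

Given $\epsilon$ and $\delta$, put $\delta_t=\delta/(3t(t+1))$. Round $t$ has three parts.

1. Estimate $W_{t-1}$ by the mean weight of $\lceil12\epsilon^{-1}\ln(1/\delta_t)\rceil$ examples from $D$. If the estimate is at most $\epsilon/2$, output $f_{t-1}$ and stop.
2. Run **WeakLearn** on filtered examples, so that with probability at least $1-\delta_t$ the true advantage $g_t$ of $h_t$ is positive.
3. For $j=1,2,\dots$, compute the empirical advantage $\hat g_j$ of $h_t$ on $\lceil\frac124^j\ln(2j(j+1)/\delta_t)\rceil$ fresh filtered examples. At the first $j$ with $\hat g_j\ge3\cdot2^{-j}$, set $\gamma_t=\hat g_j-2^{-j}$ and update the score.

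**Theorem 6** *With probability at least $1-\delta$ the following hold.*

*(1) If the algorithm stops, its output has error at most $\epsilon$ under $D$.*

*(2) It stops without a further call to **WeakLearn** once $\sum_tg_t^2\ge16\ln^2(8/\epsilon)$.*

*(3) Every filter that it uses has acceptance probability above $\epsilon/4$. The third part of round $t$ uses $O(g_t^{-2}(\ln(1/\delta_t)+\ln\ln(2/g_t)))$ filtered examples.*

**Proof.** By the multiplicative Chernoff bounds, except with probability $\delta_t$, the test stops if $W_{t-1}\le\epsilon/4$ and continues if $W_{t-1}>\epsilon$.

By Hoeffding's inequality, except with probability $\delta_t$, we have $|\hat g_j-g_t|\le2^{-j}$ for all $j$. In that case the search ends at the latest when $2^{-j}\le g_t/4$, and it returns $\gamma_t\in[g_t/2,g_t]$.

The three failure probabilities sum to at most $\delta$ over all rounds. If no failure occurs, (3) is immediate, and (1) follows from $\mathrm{err}(f_t)\le W_t$. Under the condition in (2) we have $u_t\ge2\ln(8/\epsilon)$, so Theorem 3 gives $W_t\le\epsilon/4$. $\square$

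For a fixed weak learner, the number of draws from $D$ is thus $1/\epsilon$ times logarithmic factors. The bounds of [DW00] give $1/\epsilon^2$ times logarithmic factors.

### 4.2 Why Not Faster?

We now show that no booster with an equally cheap filter does better.

**Theorem 7** *Let $0<\gamma<\gamma'<1/2$ and $C\ge1$.*

*(1) Put $A=\max\{e^{2\Lambda(\gamma')},\ 65C/(1-\gamma/\gamma')\}$. For all $\epsilon\le1/(16A^2)$,*
$$T_{C,1}(\gamma,\epsilon)\ge\frac{\ln^2\big(1/(16A^2\epsilon)\big)}{2J(\gamma')\ln A}.$$

*(2) For every $a>1$, we have $\liminf_{\epsilon\to0}T_{C,a}(\gamma,\epsilon)/L\ge1/\rho(a,\gamma')$.*

This implies the lower bounds of Theorem 2. For part (1) of that theorem take $\gamma'=2\gamma\le1/4$, which gives $A=130C$ and $J(\gamma')\le36\gamma^2$. For part (2) let $C\to\infty$ and then $\gamma'\to\gamma$. For part (3) let $\gamma'\to\gamma$.

The idea is easiest to see for $a=1$. While the error is $d$, a set of probability much smaller than $d/C$ has little weight under every permitted distribution. The weak learner can therefore act as if the labels on this set were reversed. When the set finally matters, the earlier hypotheses give no clue to where it is, and separating it from the rest of the domain takes about $\ln(1/d)/J$ further rounds. The booster pays this price each time it divides its error by a factor of order $C$.

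For the rest of this section, $p,q,\Lambda,J$ and $Z_\sigma$ refer to $\gamma'$, and $\eta=(1-\gamma/\gamma')/4$. Consider the following independent random variables:

- a uniform sign $y$;
- a time $\tau\in\{0,1,2,\dots\}$, with $\pi_k=\Pr\{\tau=k\}$;
- signs $\xi_1,\xi_2,\dots$, each equal to $1$ with probability $p$.

Put $H_i=-y\xi_i$ for $i\le\tau$, and $H_i=y\xi_i$ for $i>\tau$. Let $b_t$ be the least error probability of any rule that predicts $y$ from $H_1,\dots,H_t$.

**Lemma 8** *Suppose that $d_0\ge\dots\ge d_T>0$ and that, for all $t\le T$,*
$$b_t\ge2d_t\qquad\text{and}\qquad Cd_t^{-a}\Pr\{\tau>t\}\le\eta.$$
*Then $T_{C,a}(\gamma,\epsilon)>T$ for all $\epsilon\le d_T$.*

**Proof.** Let $D$ be uniform on $N$ points. Give each point $x$ an independent copy of the variables above, and let $f_*(x)=y(x)$. On any distribution, the weak learner returns the first of $H_1,\dots,H_T$ that has advantage at least $\gamma$. If there is none, it returns $f_*$. It is always a $\gamma$-weak learner.

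Fix the booster's coins. Call the run *regular up to $t$* if $h_i\in\{H_1,\dots,H_i\}$ for all $i\le t$. We claim that the following three statements hold for all $t\le T$ with probability $1-o(1)$ as $N\to\infty$.

(i) *If the run is regular up to $t$, then $\mathrm{err}(f_t)>d_t$.*

Fix the advice string and the indices of the returned hypotheses. Then $f_t$ is a function of the tables of $H_1,\dots,H_t$. Given these tables, the labels are independent, and $f_t$ errs at $x$ with probability at least $\mu(x)$, the smaller posterior probability of the two labels. The $\mu(x)$ are themselves independent, with mean $b_t\ge2d_t$. Two applications of Hoeffding's inequality give $\Pr\{\mathrm{err}(f_t)\le d_t\}\le2e^{-Nd_t^2/2}$. A union bound over the $2^{o(N)}$ choices of advice and indices proves (i).

(ii) *$D\{x:\tau(x)>t\}\le\frac32\Pr\{\tau>t\}$.*

This follows from the law of large numbers.

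(iii) *If $t\ge1$, the run is regular up to $t-1$, and $D_t\le Cd_{t-1}^{-a}D$, then $H_t$ has advantage at least $\gamma'(1-2D_t\{\tau\ge t\}-\eta)$ under $D_t$.*

Condition on all labels, all times $\tau(x)$, and $H_1,\dots,H_{t-1}$. These determine whether the premise holds, and if it does they determine $D_t$. The signs $\xi_t(x)$ remain independent. The advantage has conditional mean $\gamma'(1-2D_t\{\tau\ge t\})$, and $\sum_xD_t(x)^2\le Cd_{t-1}^{-a}/N$. Hoeffding's inequality proves (iii).

Now assume (i)–(iii), and suppose that the booster obeys (1). If the run is regular up to $t-1$, then $\epsilon^*_{t-1}>d_{t-1}$ by (i), and so $D_t\le Cd_{t-1}^{-a}D$. By (ii), $D_t\{\tau\ge t\}\le3\eta/2$. By (iii), $H_t$ has advantage at least $\gamma'(1-4\eta)=\gamma$. The run is therefore regular up to $t$. By induction it is regular up to $T$, and (i) gives $\epsilon_T^*>d_T\ge\epsilon$.

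All the estimates are uniform in the coins. By averaging, for large $N$ there are a fixed target and a fixed weak learner on which the booster succeeds with probability less than $1/2$. $\square$

It remains to estimate $b_t$. Let $P$ and $Q$ be the laws of $\xi_1$ and $-\xi_1$, and define
$$M_n(\pi)=\sum_{\omega\in\{-1,1\}^n}\min\{P^n(\omega),\pi Q^n(\omega)\}.$$
This is non-decreasing in $\pi$.

**Lemma 9**

*(1) If $\pi_0\ge1/2$, then $b_t\ge\frac14M_{t-k}(2\pi_k)$ for all $0\le k\le t$.*

*(2) If $\pi\le e^{-nJ-2\Lambda}$, then $M_n(\pi)\ge\pi/2$.*

*(3) Let $0<\sigma\le1/2$ and $s=1-\sigma$. Let $S=P^\sigma Q^s/Z_\sigma$ and $m=\mathbf E_S\ln(Q/P)$. Then $m\ge0$, with $m=0$ for $\sigma=1/2$, and*
$$M_n(e^{-nm})\ge\tfrac34Z_\sigma^n\,e^{-snm-2\Lambda\sqrt n}.$$

**Proof.** (1) The event $\{y=1,\tau=0\}$ has probability at least $1/4$, and on it $(H_1,\dots,H_t)$ has law $P^k\times P^{t-k}$. The event $\{y=-1,\tau=k\}$ has probability $\pi_k/2$, and on it the law is $P^k\times Q^{t-k}$. Now $b_t$ is the sum, over all observations, of the smaller of the joint probabilities with $y=1$ and with $y=-1$. Keep only these two events and sum out the first $k$ coordinates.

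(2) Under $Q^n$ the number $i$ of minus signs is binomial with parameters $n$ and $p$. A binomial median is at most $\lceil np\rceil$ [KB80]. So with probability at least $1/2$ we have $\ln(Q^n/P^n)=(2i-n)\Lambda\le nJ+2\Lambda$. On this event the minimum equals $\pi Q^n$.

(3) We have $m=\Lambda(p^sq^\sigma-p^\sigma q^s)/Z_\sigma$, which gives the claims about $m$. Put $Y=\ln(Q^n/P^n)-nm$. Then
$$\min\{P^n,e^{-nm}Q^n\}=S^nZ_\sigma^ne^{-snm}\min\{e^{-sY},e^{\sigma Y}\}.$$
Under $S^n$, the variable $Y$ has mean $0$ and variance at most $n\Lambda^2$. By Chebyshev's inequality, $|Y|\le2\Lambda\sqrt n$ with probability at least $3/4$. $\square$

**Proof of Theorem 7.** (1) Define
$$t_1=0,\qquad t_{j+1}=t_j+\lfloor(j-1)(\ln A)/J\rfloor+1.$$
For each $j\ge1$ let $\tau=t_j$ with probability $A^{-j}$, and give the remaining probability to $\tau=0$. Then $\pi_0\ge1/2$. For $t_j\le t<t_{j+1}$ put $d_t=A^{-j}/16$.

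For such $t$, the number $n=t-t_j$ satisfies $nJ+2\Lambda\le j\ln A$. Lemma 9 gives $b_t\ge\frac14M_n(A^{-j})\ge A^{-j}/8=2d_t$. Also
$$\frac C{d_t}\Pr\{\tau>t\}=16CA^j\sum_{i>j}A^{-i}=\frac{16C}{A-1}\le\eta.$$

Let $k=\lfloor\ln(1/(16\epsilon))/\ln A\rfloor\ge2$, and apply Lemma 8 with $T=t_{k+1}-1$. We obtain
$$T_{C,1}(\gamma,\epsilon)\ge t_{k+1}\ge\frac{k(k-1)\ln A}{2J}.$$
The claim follows from $(k-1)\ln A\ge\ln(1/(16A^2\epsilon))\ge0$.

(2) Write $\rho_0=\rho(a,\gamma')$, fix $\rho_1>\rho_0$, and put $d_t=ce^{-\rho_1t}$. It suffices to meet the conditions of Lemma 8 for all $t$ with some constant $c\in(0,1)$. We then get $T_{C,a}\ge\ln(c/\epsilon)/\rho_1$, and we can let $\rho_1\to\rho_0$.

If $a\ge2$, take $\tau=0$ always. Lemma 9 with $\sigma=1/2$ gives $b_t\ge\frac3{16}e^{-\rho_0t-2\Lambda\sqrt t}$. This is at least $2d_t$ for all $t$ when $c$ is small.

If $1<a<2$, take $s=1/a$, and let $m$ be as in Lemma 9(3). Put
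$$\kappa=\eta(1-e^{-a\rho_1})/C,\qquad \pi_k=\kappa d_k^a\quad(k\ge1),$$
and give the remaining probability to $\tau=0$. Then $\Pr\{\tau>t\}\le\eta d_t^a/C$, as required, and $\pi_0\ge1/2$.

Given $t$, let $n$ be the least integer in $[0,t)$ with $e^{-nm}\le\pi_{t-n}$, and let $n=t$ if there is none. In either case $e^{-nm}\le2\pi_{t-n}$, so Lemma 9 gives
$$b_t\ge\tfrac3{16}\,e^{-\rho_0n-snm-2\Lambda\sqrt n}. \tag{6}$$
If $n\ge1$, minimality gives $e^{-(n-1)m}>\kappa d_{t-n+1}^a$. Raising this to the power $s=1/a$ and substituting in (6), we find
$$\frac{b_t}{d_t}\ge\tfrac3{16}\,\kappa^se^{-sm-\rho_1}\cdot e^{(\rho_1-\rho_0)n-2\Lambda\sqrt n}.$$
The right side is at least $2$ for all $n\ge n_0$, where $n_0\ge1$ depends on neither $c$ nor $t$. For $n<n_0$, inequality (6) bounds $b_t$ below by a positive constant that also depends on neither. Taking $c$ to be half of that constant gives $b_t\ge2d_t$ for every $t$. $\square$

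## 5 Noise Tolerance

Domingo and Watanabe, following the approach of [AD93], showed that **MadaBoost** can be run with statistical queries, and hence tolerates random classification noise [Kea93]. **ShrinkBoost** keeps this property.

A statistical query of tolerance $\nu\le1$ returns $\mathbf E\,\chi(x,y)$ to within $\nu$. We allow $\chi$ to take values in $[0,1]$. Such a query reduces to $O(\ln(2/\nu))$ Boolean queries of tolerance $\nu/2$, one for each leading binary digit of $\chi$.

**Theorem 10** *Suppose that **WeakLearn** achieves advantage $\gamma$ using statistical queries of tolerance at least $\nu$. Then **ShrinkBoost** reaches error $\epsilon$ in $O(\gamma^{-2}\ln^2(2/\epsilon))$ rounds, using only statistical queries to $D$ of tolerance $\Omega(\epsilon\min\{\nu,\gamma\})$.*

**Proof.** At the start of round $t$, query $W=W_{t-1}$ with tolerance $\epsilon/4$, and stop if the answer is at most $\epsilon/2$. Stopping implies error at most $\epsilon$. Continuing implies $W>\epsilon/4$.

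The mean of $\chi$ under $D_t$ is $V/W$, where $V=\mathbf E[\chi(x,y)\,w(yF_{t-1}(x))]\le W$. Estimates $\hat V$ and $\hat W$ of tolerance $\nu\epsilon/16$ satisfy
$$\Big|\frac{\hat V}{\hat W}-\frac VW\Big|\le\frac{|\hat V-V|+|\hat W-W|}{\hat W}\le\frac{\nu\epsilon/8}{3\epsilon/16}<\nu.$$
So each query to $D_t$ can be simulated by two queries to $D$.

The search for $\gamma_t$ in Section 4.1 can use such simulated queries, with tolerances $2^{-j}=\Omega(\gamma)$. It returns $\gamma_t\ge\gamma/2$, and Theorem 3 then bounds the number of rounds. $\square$

## 6 Concluding Remarks

One extra multiplication per round takes **MadaBoost** from a bound of $O(\epsilon^{-1}\gamma^{-2})$ rounds to $O(\gamma^{-2}\ln^2(1/\epsilon))$, with the same filter guarantee and no condition on the order of the advantages. The logarithmic factor that still separates it from **AdaBoost** is forced by that guarantee. Permitting inflation by any power $a>1$ of the inverse error removes this factor, and $a=2$ is the least power that recovers **AdaBoost**'s constant.

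Three questions remain. For $a=1$ and fixed $C$, we know the number of rounds only up to a constant factor. For $1<a<2$, the exact constant is attained by the tuned version, while our bound for the adaptive version loses a factor $1+O(\gamma)$. Finally, the lower bounds concern unrestricted weak learners, and a weak learner with a simple hypothesis class may allow fewer rounds.
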